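# Deep Transports Break the Affine Rank Barrier for Gaussian Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep transported Gaussian models pass all classes through one invertible map and fit a Gaussian to each class. The diagonal-plus-low-rank (DPLR) rank they require has been bounded only for affine maps. We ask whether a nonlinear map can turn a Gaussian family into another Gaussian family that no affine map reaches. For three centered classes in dimension $m\ge3$, under an explicit condition on their precision differences, we prove that a shared diffeomorphism exists exactly when two determinantal polynomials agree. We then construct classes that require DPLR rank at least $(m-1)/6$ under every affine map, but rank one under a real-analytic diffeomorphism. Rank zero can never be gained in this way. Generic triples satisfying the condition have exactly $2^{(m-1)(m-2)/2}$ affinely inequivalent Gaussian representations, whereas two centered classes, or four or more generic ones, have only one.

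## 1 Introduction

The off-log map identifies full-rank correlation matrices with a Euclidean space (Archakov & Hansen, 2021). CorTG (Anonymous, 2026) composes it with a learned diffeomorphism and models each class by a Gaussian with DPLR covariance. Its capacity analysis bounds the required rank from below using commutators of the class covariances, and proposes this bound for rank selection.

That bound concerns a shared affine map, while the model uses a deep one. A nonlinear map must keep every class exactly Gaussian, so one might expect it to offer no advantage on Gaussian data. This expectation is correct for two classes (Wang & Zhang, 2022) and for piecewise affine maps (Kivva et al., 2022). The radial twists studied for CorTG also leave the Gaussian parameters unchanged. We therefore ask: *can a smooth transport change the covariance family itself, and can it lower the rank?*

Both answers are yes, already for three classes. The precision matrices define a plane algebraic curve, which has many inequivalent determinantal representations. We construct global diffeomorphisms between the corresponding Gaussian families. Our contributions are:

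- **Transport classification.** For admissible triples of centered Gaussians, one polynomial is a complete invariant under shared diffeomorphisms. We also show that admissibility cannot simply be dropped.
- **Rank collapse.** An analytic transport can reduce the DPLR rank from order $m$ to one, even when the commutator rank is maximal.
- **Exact identifiability counts.** The generic number of equivalent heads, up to affine maps, is $1$ for two classes, $2^{\binom{m-1}{2}}$ for three admissible classes, and $1$ for four or more.

## 2 Preliminaries

**Heads and transports.** Throughout, $m\ge3$. A *head* is a tuple $\mathbf P=(P_1,\dots,P_K)$ of positive-definite $m\times m$ precision matrices, with laws $\nu_k=\mathcal N(0,P_k^{-1})$. A *transport* from $\mathbf P$ to $\widetilde{\mathbf P}$ is a Borel bijection $T$ of $\mathbb R^m$ with $T_\#\nu_k=\tilde\nu_k$ for all $k$. An affine transport exists exactly when the heads are *congruent*, meaning $\tilde P_k=G^\top P_kG$ for one $G\in\mathrm{GL}(m,\mathbb R)$.

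For $d\times d$ correlation matrices, $m=d(d-1)/2$. If the transport $T$ is a diffeomorphism, the CorTG models $(T_\theta,\mathbf P)$ and $(T\circ T_\theta,\widetilde{\mathbf P})$ have identical class-conditional densities. It therefore suffices to work in $\mathbb R^m$.

**DPLR rank.** Let $\mathfrak S_r=\{\operatorname{Diag}(v)+UU^\top:v\in\mathbb R^m_{++},\ U\in\mathbb R^{m\times r}\}$. Write $r_{\rm aff}$ for the least $r$ such that an invertible affine map sends all classes to Gaussians with covariances in $\mathfrak S_r$. Define $r_{\rm deep}$ in the same way with smooth diffeomorphisms. Theorem 3.4 of Anonymous (2026) states that

$$r_{\rm aff}\ge\kappa_{\rm nc}/8,\qquad \kappa_{\rm nc}=\max_{a,i,j}\operatorname{rank}[P_i^{-1}P_a,\;P_j^{-1}P_a].\tag{1}$$

**Contrast pencil.** For $K=3$, set $A=P_2-P_1$ and $B=P_3-P_1$, and define

$$F(x)=\tfrac12\big(x^\top Ax,\;x^\top Bx\big),\qquad Z=\{[x]\in\mathbb{RP}^{m-1}:F(x)=0\}.\tag{2}$$

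Up to additive constants, $-F$ is the pair of log-likelihood ratios. The pencil $sA+tB$ is *definite* if it has a positive-definite member. It is *simple* if $\det(sA+tB)$ has exactly $m$ distinct roots in $\mathbb{CP}^1$. The head is *admissible* if its pencil is definite, or if its pencil is simple and $Z$ is nonempty and connected.

## 3 Methodology

We first isolate an invariant of all transports, then construct transports from it. Related work is discussed in Appendix A, and all proofs are in Appendix B.

### 3.1 The Determinantal Invariant

Define

$$\Delta_{\mathbf P}(\lambda)=\det\Big(\sum_k\lambda_kP_k\Big)\Big/\det P_1.\tag{3}$$

Its invariance follows from that of the classical Hellinger transform (Torgersen, 1991).

**Proposition 3.1 (Invariance).** *If a Borel bijection sends $\mathcal N(\mu_k,P_k^{-1})$ to $\mathcal N(\tilde\mu_k,\tilde P_k^{-1})$ for all $k$, then $\Delta_{\mathbf P}=\Delta_{\widetilde{\mathbf P}}$. If the $\mu_k$ coincide, so do the $\tilde\mu_k$.*

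For centered classes, there is thus no loss in taking the target Gaussians to be centered.

### 3.2 Construction of Shared Transports

Our main result is a smooth converse for three classes.

**Theorem 3.2 (Three-class classification).** *Let $\mathbf P$ be admissible and let $\widetilde{\mathbf P}$ be any three-class head. The following are equivalent:*

1. *A transport from $\mathbf P$ to $\widetilde{\mathbf P}$ exists.*
2. *A transport exists that is a $C^\infty$ diffeomorphism of $\mathbb R^m$.*
3. $\Delta_{\mathbf P}=\Delta_{\widetilde{\mathbf P}}$.

*If the pencil is definite, the diffeomorphism can be chosen real analytic, with analytic inverse.*

**Construction.** A linear change first gives both heads the same $F$. Let $\rho$ and $\tilde\rho$ be their unnormalized first-class densities. We solve

$$\operatorname{div}v=\rho-\tilde\rho,\qquad dF(v)=0\tag{4}$$

by an everywhere convergent power series. The condition $\Delta_{\mathbf P}=\Delta_{\widetilde{\mathbf P}}$ removes the obstruction in every degree. After a correction at infinity in the indefinite case, the transport is the time-one flow of $v/((1-\tau)\rho+\tau\tilde\rho)$.

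Admissibility holds, for example, when one class covariance strictly dominates another. It also holds for simple pencils that are sufficiently indefinite.

**Proposition 3.3 (Admissibility criterion).** *A head is admissible if its pencil is simple and $sA+tB$ has at least three negative eigenvalues for every real $(s,t)\ne0$. If $m\ge6$ and the upper-triangular entries of $A,B$ are independent standard Gaussians, this holds with probability at least $1-e^{-cm}$, for an absolute $c>0$.*

### 3.3 Theoretical Analysis

We first record two obstructions that survive nonlinear transport.

**Proposition 3.4 (Persistent obstructions).** *For any finite family of nondegenerate Gaussians, with arbitrary means, $r_{\rm deep}=0$ if and only if $r_{\rm aff}=0$. For every even $m$, some three-class head has $r_{\rm deep}\ge m/6$.*

Beyond detecting rank zero, however, the commutator rank gives no lower bound on the deep rank.

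**Theorem 3.5 (Rank collapse).** *For every $m\ge3$ and $K\ge3$, there is a head of $K$ distinct classes with*

$$\kappa_{\rm nc}=2\lfloor m/2\rfloor,\qquad r_{\rm aff}\ge\frac{m-1}{6},\qquad r_{\rm deep}=1.\tag{5}$$

*This value of $\kappa_{\rm nc}$ is the largest possible. Rank one is attained by a real-analytic diffeomorphism.*

For $13\times13$ correlation matrices, the rank thus drops from at least $13$ to $1$ without changing the likelihood.

We next count equivalent heads. Let $N(\mathbf P)$ be the number of congruence classes of heads reachable from $\mathbf P$ by smooth diffeomorphisms.

**Theorem 3.6 (Number of equivalent heads).**

1. *If $K\le2$, then $N(\mathbf P)=1$.*
2. *If $K=3$, the head is admissible, and the complex projective curve $\Delta_{\mathbf P}=0$ is smooth, then*
$$N(\mathbf P)=2^{\binom{m-1}{2}}.\tag{6}$$
*The curve is smooth for almost every triple.*
3. *If $K\ge4$, then $N(\mathbf P)=1$ for almost every head.*

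*The same counts hold for Borel transports.*

For $5\times5$ correlation matrices, Eq. (6) gives $2^{36}$ heads with identical likelihood. No affine normalization identifies any two of them.

Finally, Theorem 3.2 needs a hypothesis beyond genericity.

**Proposition 3.7 (A rigid open set).** *Let $m=3$, let the pencil be simple, and let $Z$ consist of four points. Every head reachable by a $C^2$ diffeomorphism is congruent to $\mathbf P$. Such heads form a nonempty open set, and almost every one shares its polynomial with a noncongruent head.*

## 4 An Explicit Example

Let $D=\operatorname{Diag}(1,2,3)$ and

$$Q=\begin{pmatrix}4&0&3\\0&5&0\\3&0&4\end{pmatrix},\qquad \tilde Q=\begin{pmatrix}4&-2&-1\\-2&5&-2\\-1&-2&4\end{pmatrix}.$$

Both matrices are positive definite, and

$$\det(Q+sI+tD)=\det(\tilde Q+sI+tD)=(5+s+2t)\big[(4+s+t)(4+s+3t)-9\big].$$

By Theorem 3.2, an analytic diffeomorphism transports $(Q,Q+I,Q+D)$ to $(\tilde Q,\tilde Q+I,\tilde Q+D)$. A congruence would have to preserve $I$ and $D$, and hence be a diagonal sign matrix. No such matrix takes $Q$ to $\tilde Q$.

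## 5 Conclusion

Smooth transports can exchange Gaussian heads that affine maps cannot. The affine commutator bound therefore fails for deep transports by a factor of order $m$, and three classes can admit exponentially many equivalent heads.

These results concern exact representation. We do not claim that the transport is a finite stack of coupling blocks, or that the affine approximation error in Theorem 3.5 is large. Smooth classification with unequal means, or for inadmissible triples beyond Proposition 3.7, is not settled here.

## A Related Work

**Gaussian identifiability.** Anonymous (2026) treats affine changes of the head and nonlinear symmetries of a fixed head. Kivva et al. (2022) identify Gaussian mixture priors up to affine maps under injective piecewise affine decoders. With distinct mixture weights, Section 4 shows that this conclusion fails for analytic decoders. Buchholz et al. (2023) and Montagna (2025) use Gaussian likelihood ratios to identify causal structure under restrictions on how the environments differ.

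**Simultaneous transport.** The comparison of experiments characterizes two-way transport by Markov kernels through the law of the likelihood ratios (Torgersen, 1991; Wang & Zhang, 2022). Wang and Zhang also obtain linear transports between equivalent Gaussian pairs. These results do not supply diffeomorphisms for triples, and Proposition 3.7 shows that diffeomorphisms can fail to exist.

**Volume forms and determinantal curves.** Our flow uses the method of Moser (1965), with a correction at infinity in the spirit of Greene & Shiohama (1979). Françoise (1978) and Colin de Verdière & Vey (1979) study volume forms locally under maps preserving one singular function. Here two quadratic forms must be preserved globally. The algebraic count of determinantal representations is due to Vinnikov (1993), Helton & Vinnikov (2007), and Plaumann et al. (2010). Our contribution is to connect these representations by diffeomorphisms. Proposition 3.3 is an elementary case of the known link between inertia and the topology of quadrics (Agrachev & Lerario, 2012).

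## B Proofs of Formal Results

### B.1 Invariance

*Proof of Proposition 3.1.* For $\lambda$ in the open simplex, the integral $H(\lambda)=\int\prod_k(d\nu_k/d\nu_1)^{\lambda_k}\,d\nu_1$ is invariant under Borel bijections. With $P(\lambda)=\sum_k\lambda_kP_k$, completing the square gives

$$-2\log H=\log\det P(\lambda)-\sum_k\lambda_k\log\det P_k+\psi(\lambda),$$

where $\psi(\lambda)=\min_x\sum_k\lambda_k(x-\mu_k)^\top P_k(x-\mu_k)$ is rational.

Hence $g=\det\tilde P(\lambda)/\det P(\lambda)$ has a rational logarithm. Along any line through the open simplex, $g'/g$ is the derivative of a rational function and has no nonzero residues. Thus $g$ has no complex zeros or poles on that line, and $g$ is constant. Homogeneity gives $\Delta_{\mathbf P}=\Delta_{\widetilde{\mathbf P}}$, and then $\psi=\tilde\psi$. Finally, $\psi=0$ exactly when the means coincide. □

### B.2 Alignment of the Contrast Pencils

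**Lemma B.1.** *Suppose the pencil of $\mathbf P$ is definite or simple, and $\Delta_{\mathbf P}=\Delta_{\widetilde{\mathbf P}}$. After a real congruence of $\widetilde{\mathbf P}$, we have $\tilde A=A$, $\tilde B=B$, and*

$$\det(wP_1+sA+tB)=\det(w\tilde P_1+sA+tB).\tag{7}$$

*In a suitable basis of $\mathbb C^m$, the pencil is $\operatorname{Diag}(\ell_1,\dots,\ell_m)$ for nonzero linear forms $\ell_i(s,t)$.*

*Proof.* The polynomials $\det(wP_1+sA+tB)$ and $\det(w\tilde P_1+s\tilde A+t\tilde B)$ are proportional.

Suppose a member $L_0$ of the pencil is positive definite. All roots of $\det(wP_1+L_0)$ are negative, so the corresponding member $\tilde L_0$ is also positive definite. Take a second member $L_1$ with independent coefficients. The pairs $(L_0,L_1)$ and $(\tilde L_0,\tilde L_1)$ have equal generalized eigenvalues, so they are congruent to the same diagonal pair.

Suppose instead that the pencil is simple. Choose a kernel vector $\xi_i$ at each root, real at real roots and conjugate at conjugate roots. These are generalized eigenvectors for distinct eigenvalues. They form a basis, and $\xi_i^\top(sA+tB)\xi_j=\delta_{ij}\ell_i$. The same construction for $\widetilde{\mathbf P}$ gives $\tilde\ell_i=c_i\ell_i$ with $c_i\ne0$.

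At a real root, the adjugate is a nonzero multiple of $\xi_i\xi_i^\top$. Comparing the gradients of the two determinants there gives

$$\ell_i/(\xi_i^\top P_1\xi_i)=\tilde\ell_i/(\tilde\xi_i^\top\tilde P_1\tilde\xi_i),$$

so $c_i>0$. We can therefore rescale the $\tilde\xi_i$, respecting conjugation, to make every $c_i=1$. The map $\xi_i\mapsto\tilde\xi_i$ is then a real congruence of the pencils.

In both cases, setting $w=0$ shows that the proportionality constant is now one. □

### B.3 A Divergence Equation Along Two Quadrics

Fix nonzero complex linear forms $\ell_i(s,t)$. Call a field $v$ *tangent* if $\sum_i\ell_ix_iv_i=0$ identically. For a multi-index $\alpha$, set

$$\omega_\alpha=\prod_i(\alpha_i-1)!!,\qquad[\alpha]=x^\alpha/\omega_\alpha,$$

with $(-1)!!=0!!=1$. Put $[\alpha]=0$ if an entry equals $-1$.

Define a linear map $\mathcal E$ from polynomials to $\mathbb C(s,t)$ by $\mathcal E[\alpha]=\prod_i\ell_i^{-\alpha_i/2}$ if all $\alpha_i$ are even, and $\mathcal E[\alpha]=0$ otherwise. Let $\|\cdot\|$ be the sum of the absolute values of the monomial coefficients.

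**Lemma B.2.** *There is a constant $C$ such that, for all $n\ge1$, every homogeneous $f$ of degree $2n$ with $\mathcal Ef=0$ equals $\operatorname{div}v$ for a homogeneous tangent field $v$ of degree $2n+1$ with $\|v\|\le C^n\|f\|$.*

*Proof.* **Elementary move.** Suppose $\ell_i=\sum_{j\in J}c_j\ell_j$, where $i\notin J$, and $\alpha_j\ge1$ for $j\in J$. With $\beta=\alpha+2e_i$, the polynomial field

$$\frac{x^\beta}{\omega_\beta}\Big(x_i^{-1}\partial_i-\sum_{j\in J}c_jx_j^{-1}\partial_j\Big)\tag{8}$$

is tangent. Its divergence is $[\alpha]-\sum_jc_j[\alpha+2e_i-2e_j]$. Modulo such divergences, we may thus replace

$$[\alpha]\ \longrightarrow\ \sum_{j\in J}c_j[\alpha+2e_i-2e_j].\tag{9}$$

This move preserves the parity of each exponent. It preserves $\mathcal E$ because $\sum_jc_j\ell_j/\ell_i=1$.

**Monomials with an odd exponent.** Since the degree is even, two exponents $\alpha_j,\alpha_k$ are odd. If $\ell_j$ and $\ell_k$ are proportional, use $i=k$ and $J=\{j\}$. Otherwise they span all binary linear forms, and we use $J=\{j,k\}$ with any third index $i$.

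Apply this same move repeatedly to all resulting terms. The exponents in $J$ stay odd, and their sum drops by two in each round. Every term therefore vanishes within $n$ rounds.

**Monomials with even exponents.** Choose a set $I\ni1$ of indices representing the proportionality classes of the $\ell_i$. At most $n$ rounds with $|J|=1$ move all exponents into $I$. Then, whenever two indices $j,k\in I\setminus\{1\}$ have positive exponents, use $i=1$ and $J=\{j,k\}$. This raises the first exponent by two, so it ends within $n$ further rounds.

The only remaining monomials are

$$[2ne_1],\qquad[2(n-p)e_1+2pe_j]\quad(j\in I\setminus\{1\},\ 1\le p\le n).$$

Their images under $\ell_1^n\mathcal E$ are $1$ and $(\ell_1/\ell_j)^p$. These are linearly independent, by the locations and orders of their poles. Since $\mathcal Ef=0$, the total remainder of $f$ is zero.

**Norm bound.** For $k\ge0$ we have $((k-1)!!)^2\le k!\le2^k((k-1)!!)^2$. Together with the multinomial theorem, this gives

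$$(2m)^{-n}\sqrt{(2n)!}\le\omega_\alpha\le\sqrt{(2n)!}\qquad(|\alpha|=2n).$$

Let $\gamma$ bound $1+\sum_j|c_j|$ over the finitely many relations used. In the basis $[\alpha]$, the absolute coefficient sum starts at most at $\sqrt{(2n)!}\,\|f\|$ and grows by at most a factor $\gamma$ per round. Each field (8) has norm at most $\gamma/\omega_\alpha$. There are at most $2n$ rounds, so $\|v\|\le2n\gamma^{2n}(2m)^n\|f\|$. □

### B.4 Three-Class Classification

*Proof of Theorem 3.2.* By Proposition 3.1, only the implication from 3 to 2 remains. Apply Lemma B.1. Put $q=\frac12x^\top P_1x$ and $\rho=e^{-q}$, and define $\tilde q,\tilde\rho$ likewise.

**An entire solution of Eq. (4).** Work in the complex coordinates of Lemma B.1, and write $L=\operatorname{Diag}(\ell_i)$. As formal series in $w$,

$$\sum_{n\ge0}\frac{(-w)^n}{n!}\,\mathcal E(q^n)=\det(I+wL^{-1}P_1)^{-1/2}.\tag{10}$$

For arbitrary positive numbers $\ell_i$ and real $P_1$, this is a Gaussian integral, because $\mathcal E$ is expectation under $\mathcal N(0,L^{-1})$. Each coefficient is polynomial in the $\ell_i^{-1}$ and the entries of $P_1$, so Eq. (10) holds in general.

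Eqs. (7) and (10) give $\mathcal E(q^n-\tilde q^n)=0$ for all $n$. Apply Lemma B.2 to $(-1)^n(q^n-\tilde q^n)/n!$. The resulting fields satisfy $\|v_n\|\le C_1^n/n!$, so $v=\sum_{n\ge1}v_n$ is entire. Return to the original coordinates, restrict to $\mathbb R^m$, and take the real part. This gives an odd, real-analytic solution of Eq. (4).

**The flow.** Let $V$ be any smooth solution of Eq. (4), and put $\rho_\tau=(1-\tau)\rho+\tau\tilde\rho$. The field $X_\tau=V/\rho_\tau$ satisfies $\partial_\tau\rho_\tau+\operatorname{div}(\rho_\tau X_\tau)=0$. If no trajectory escapes to infinity in either time direction within $[0,1]$, its time-one map is a diffeomorphism $T$ with

$$T_\#(\rho\,dx)=\tilde\rho\,dx,\qquad F\circ T=F.$$

Multiplying both measures by $e^{-(s,t)\cdot F}$ and normalizing shows that

$$T_\#\,\mathcal N\big(0,(P_1+sA+tB)^{-1}\big)=\mathcal N\big(0,(\tilde P_1+sA+tB)^{-1}\big)\tag{11}$$

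whenever $P_1+sA+tB\succ0$. This includes all three classes.

If the pencil is definite, the level sets of $F$ are compact. Taking $V=v$ then gives an analytic diffeomorphism. It remains to prevent escape when the pencil is simple and $Z$ is nonempty and connected.

**Coordinates at infinity.** Zero is a regular value of $F$ on the unit sphere. Otherwise some unit $x$ has $F(x)=0$ and $(sA+tB)x=cx$ with $(s,t)\ne0$. Then $c=0$, so $x$ is a multiple of some $\xi_i$, contradicting $\ell_i\ne0$.

Identify $\mathbb{RP}^{m-1}$ with the unit sphere modulo sign. For small $\varepsilon>0$, Ehresmann's theorem identifies its subset $\{|F|<2\varepsilon\}$ with a disc times $Z$, the first coordinate being $F$. Hence

$$W=\{x:|F(x)|<\varepsilon|x|^2\}$$

has, modulo sign, coordinates $u=F(x)$, $y=|x|$ and $z\in Z$, subject only to $|u|<\varepsilon y^2$. Even functions and odd fields descend to this quotient. Fix a Riemannian metric on $Z$. Lebesgue measure pushes forward to $J\,du\,dy\,dz$, where $J=y^{m-5}j(u/y^2,z)$ with $j$ smooth and positive.

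Define the tail masses

$$M(u,y,z)=\int_y^\infty J\rho\,dy',\qquad\tilde M(u,y,z)=\int_y^\infty J\tilde\rho\,dy'.$$

They are positive, and smooth by Gaussian decay. The field $v_\infty=J^{-1}(\tilde M-M)\partial_y$ solves Eq. (4) on $W$.

**Matching fluxes.** Set $h=J\,dy(v_\infty-v)$. We claim that $\int_Zh\,dz=0$ for all $(u,y)$.

By Eq. (7), the measures $F_\#(\rho\,dx)$ and $F_\#(\tilde\rho\,dx)$ have equal Laplace transforms near zero, so they coincide. Fix $y$ and a smooth $\zeta$ compactly supported in $\{|u|<\varepsilon y^2\}$. By the divergence theorem, the flux of $\zeta(F)v$ through the sphere of radius $y$ is

$$\int_{|x|\le y}\zeta(F)(\rho-\tilde\rho)\,dx=\int_{|x|>y}\zeta(F)(\tilde\rho-\rho)\,dx.$$

The right side equals $\int\zeta(u)\int_Z(\tilde M-M)\,dz\,du$, which is the flux of $\zeta(F)v_\infty$. Since $\zeta$ is arbitrary, the claim follows.

**Gluing.** Because $Z$ is compact and connected, $\operatorname{div}_Z\nabla_Z\varphi=h$ has a unique mean-zero solution, smooth in $(u,y,z)$. Choose a smooth $\eta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\chi=\eta(y^2-|u|^2/\varepsilon^2)$. On its support, $y\ge1$ and $|u|\le\varepsilon y^2/2$, so the support lies in $W$. Therefore

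$$V=v+\chi\,(v_\infty-v)-J^{-1}(\partial_y\chi)\nabla_Z\varphi$$

defines a smooth field on $\mathbb R^m$. The two added terms preserve $F$. Their divergences are $J^{-1}(\partial_y\chi)h$ and its negative. Thus $V$ solves Eq. (4).

**No escape.** Along a trajectory, $u$ is constant. Choose $Y$ larger than the initial radius, with $Y^2>2+|u|^2/\varepsilon^2$. While $y\ge Y$, we have $V=v_\infty$. Then $z$ is constant, and $M_\tau=(1-\tau)M+\tau\tilde M$ satisfies

$$\frac{d}{d\tau}M_\tau=\tilde M-M-J\rho_\tau\dot y=0.$$

On each such excursion, $M_\tau$ is at least $\min_{\tau,z}M_\tau(u,Y,z)>0$. But $M_\tau\to0$ as $y\to\infty$, uniformly in $(\tau,z)$. The trajectory is therefore bounded in both time directions. □

### B.5 Admissibility Criterion

*Proof of Proposition 3.3.* Consider $G=\frac12|F|^2$ on the unit sphere modulo sign. At a critical point $x$ with $u=F(x)\ne0$, the matrix $L=u_1A+u_2B$ satisfies $Lx=2|u|^2x$. On $x^\perp$, the differential $dF$ has rank at most one, and

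$$\operatorname{Hess}G(\xi,\xi)=|dF(\xi)|^2+\xi^\top L\xi-2|u|^2|\xi|^2.$$

The negative eigenspace of $L$ lies in $x^\perp$ and meets $\ker dF$ in dimension at least two. So the Hessian has at least two negative eigenvalues. In particular $\min G=0$, and $Z$ is nonempty.

By the trivialization in B.4, a small sublevel set of $G$ is a disc times $Z$. Outside that set, make $G$ Morse by a $C^2$-small perturbation. By compactness, all critical points there have index at least two. Attaching cells of dimension at least two does not change the number of components. Since $\mathbb{RP}^{m-1}$ is connected, so is $Z$.

For $6\times6$ pencils the eigenvalue condition is open, and it holds for two anticommuting symmetric involutions. It therefore has some probability $p>0$. It passes from any principal block to the whole pencil by interlacing. There are $\lfloor m/6\rfloor$ independent blocks, and simplicity holds almost surely, so the failure probability is at most $(1-p)^{\lfloor m/6\rfloor}$. □

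### B.6 Persistent Obstructions

We use a form of Strassen's (1983) inequality. The quantity $\kappa=\operatorname{rank}(P_2P_1^{-1}P_3-P_3P_1^{-1}P_2)$ is invariant under congruence, and

$$r_{\rm aff}\ge\kappa/6.\tag{12}$$

Indeed, a Schur complement shows that

$$\begin{pmatrix}0&P_3&-P_2\\-P_3&0&P_1\\P_2&-P_1&0\end{pmatrix}$$

has rank $2m+\kappa$. For diagonal $P_k$, it splits into $m$ skew-symmetric $3\times3$ blocks and has rank at most $2m$. If $P_k^{-1}\in\mathfrak S_r$, then $P_k$ differs from a diagonal matrix by rank at most $r$. The six nonzero blocks thus add at most $6r$ to the rank, proving Eq. (12).

*Proof of Proposition 3.4.* Normalize $P_1=I$. If $r_{\rm deep}=0$, Proposition 3.1 shows that $\Delta_{\mathbf P}$ is a product of linear forms. The eigenvalues of $sP_j+tP_k$ are then linear functions of $(s,t)$. Hermitian matrices with this property commute (Motzkin & Taussky, 1952). Hence all $P_k$ are simultaneously orthogonally diagonalizable, and $r_{\rm aff}=0$. The converse is immediate.

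For even $m$, choose anticommuting symmetric involutions $X,Y$, and take $\mathbf P=(I,2I+X,2I+Y)$. Normalize any reachable head as $(I,2I+\tilde X,2I+\tilde Y)$. By Proposition 3.1, the eigenvalues of $s\tilde X+t\tilde Y$ are $\pm\sqrt{s^2+t^2}$, so its square is $(s^2+t^2)I$. Thus $[\tilde X,\tilde Y]=2\tilde X\tilde Y$ is invertible, and Eq. (12) applies with $\kappa=m$. □

### B.7 Rank Collapse

*Proof of Theorem 3.5.* Let $D=\operatorname{Diag}(1,\dots,m)$. For symmetric $E$, define

$$f_{\epsilon,E}(s,t)=\det(D^2-\epsilon E+sI+tD).$$

Its degree-$m$ part does not depend on $E$.

**Interpolation.** Consider the points $p_{ij}=(ij,-i-j)$ for $1\le i,j\le m$. Each line $i^2+s+ti=0$ contains the $m$ distinct points $p_{i1},\dots,p_{im}$. A polynomial of degree less than $m$ vanishing at every $p_{ij}$ is therefore divisible by $m$ distinct linear factors, and is zero. So the values at these points determine $f_{\epsilon,E}$.

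At $p_{ij}$, the $k$th diagonal entry of $D^2+sI+tD$ is $(k-i)(k-j)$. For nonzero constants $c_{ij}$, it follows that

$$f_{\epsilon,E}(p_{ii})=c_{ii}\,\epsilon\,\Gamma_{ii}(\epsilon,E),\qquad f_{\epsilon,E}(p_{ij})=c_{ij}\,\epsilon^2\,\Gamma_{ij}(\epsilon,E)\quad(i<j),$$

where $\Gamma$ is polynomial and

$$\Gamma_{ii}(0,E)=E_{ii},\qquad\Gamma_{ij}(0,E)=E_{ii}E_{jj}-E_{ij}^2.$$

**Changing signs.** Let $S$ be any symmetric $\pm1$ matrix with unit diagonal. Then $\Gamma(0,S)=\Gamma(0,\mathbf1\mathbf1^\top)$, and $\partial_E\Gamma(0,S)$ is triangular and invertible. The implicit function theorem gives real $E_\epsilon\to S$ such that

$$f_{\epsilon,E_\epsilon}=f_{\epsilon,\mathbf1\mathbf1^\top}\tag{13}$$

for all small $\epsilon$.

Choose $S$ so that $[D,S]=((i-j)S_{ij})$ has rank $2\lfloor m/2\rfloor$. This is possible because the Pfaffian of its leading block of that size is a nonzero multilinear polynomial in the $S_{ij}$, $i<j$. Such a polynomial cannot vanish at every sign choice.

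**The two heads.** For small $\epsilon>0$, put $Q=D^2-\epsilon E_\epsilon$ and $\tilde Q=D^2-\epsilon\mathbf1\mathbf1^\top$, and take

$$\mathbf P=(Q,\,Q+I,\,Q+D),\qquad\widetilde{\mathbf P}=(\tilde Q,\,\tilde Q+I,\,\tilde Q+D).$$

By Eq. (13) and Theorem 3.2, an analytic diffeomorphism transports $\mathbf P$ to $\widetilde{\mathbf P}$. For $K>3$, append $Q+kI$ and $\tilde Q+kI$ for $4\le k\le K$. Eq. (11) covers these classes too. By the Sherman–Morrison formula, every target covariance lies in $\mathfrak S_1$.

On the other hand,

$$P_2P_1^{-1}P_3-P_3P_1^{-1}P_2=Q^{-1}[D,Q]Q^{-1},$$

and $[D,Q]=-\epsilon[D,E_\epsilon]$ has rank $2\lfloor m/2\rfloor$ for small $\epsilon$. Eq. (12) gives $r_{\rm aff}\ge(m-1)/6$. Proposition 3.4 then gives $r_{\rm deep}=1$.

Inverting two invertible matrices preserves the rank of their commutator. Each rank in Eq. (1) therefore equals that of the skew-symmetric matrix $P_iP_a^{-1}P_j-P_jP_a^{-1}P_i$. Thus $\kappa_{\rm nc}\le2\lfloor m/2\rfloor$ for every head, with equality here. □

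### B.8 Number of Equivalent Heads

We use two published results.

- **Representation count** (Plaumann et al., 2010, Theorems 2.1 and 4.2). Suppose $f=\det(\lambda_1I+\lambda_2X+\lambda_3Y)$, with $X,Y$ real symmetric of order $m$, defines a smooth complex projective curve. The representations of $f$ of this form fall into exactly $2^{\binom{m-1}{2}}$ classes under complex congruence.
- **Determinant preservers** (Frobenius, 1897). A linear map on complex symmetric matrices that multiplies the determinant by a nonzero constant has the form $X\mapsto G^\top XG$.

Complex-congruent heads are congruent over $\mathbb R$. Indeed, after normalizing $P_1=\tilde P_1=I$, the congruence gives $P_kG=G\tilde P_k$. Some real combination of $\operatorname{Re}G$ and $\operatorname{Im}G$ is invertible and satisfies these equations. By symmetry of the matrices, so does its orthogonal polar factor.

*Proof of Theorem 3.6.* All upper bounds below use only Proposition 3.1, so they also apply to Borel transports.

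**At most two classes.** The polynomial determines the generalized eigenvalues of the pair, and hence its congruence class. One class is trivial.

**Three classes.** Apply the representation count to $\Delta_{\mathbf P}$. In every representation, $X$ and $Y$ are positive definite, since the polynomial determines their eigenvalues. Theorem 3.2 shows that each of these heads is reachable. The symmetric determinant hypersurface is singular only at matrices of corank at least two, which have codimension three in the ambient space. A general plane section is therefore smooth by Bertini's theorem.

**Four or more classes.** For a triple $\mathbf M$, define

$$\mathcal A_{\mathbf M}(E)=\operatorname{tr}\big(\operatorname{adj}(\lambda_1M_1+\lambda_2M_2+\lambda_3M_3)\,E\big)/\det M_1.$$

This is a linear map from symmetric matrices to ternary forms of degree $m-1$. Both spaces have dimension $\binom{m+1}2$. For the triple in B.7, its kernel lies in that of $\partial_E\Gamma(\epsilon,E_\epsilon)$, which is zero for small $\epsilon$. Hence $\mathcal A_{\mathbf M}$ is invertible for almost every triple.

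Fix $\mathbf M=(P_1,P_2,P_3)$ with $\mathcal A_{\mathbf M}$ invertible and with a smooth curve. Choose representatives of the finitely many congruence classes having that polynomial, including $\mathbf M$ itself. If $\Delta_{\widetilde{\mathbf P}}=\Delta_{\mathbf P}$, we may assume that the first three matrices of $\widetilde{\mathbf P}$ form a representative $\widetilde{\mathbf M}$. Differentiating in $\lambda_k$ at $\lambda_4=\dots=\lambda_K=0$ gives

$$\mathcal A_{\widetilde{\mathbf M}}(\tilde P_k)=\mathcal A_{\mathbf M}(P_k)\qquad(1\le k\le K).\tag{14}$$

If $\widetilde{\mathbf M}=\mathbf M$, this forces $\widetilde{\mathbf P}=\mathbf P$.

Any other representative can occur only for a null set of $P_4$. If $\mathcal A_{\widetilde{\mathbf M}}$ is singular, Eq. (14) confines $P_4$ to a proper subspace. Otherwise, let $\Phi=\mathcal A_{\widetilde{\mathbf M}}^{-1}\mathcal A_{\mathbf M}$. Then $\det\Phi(P_4)=c\det P_4$, where $c=\det\tilde M_1/\det M_1$. If this held on a set of positive measure, it would hold identically, and $\Phi$ would be a congruence. Since $\Phi(M_k)=\tilde M_k$ for $k\le3$, that is impossible.

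The exceptional set is semialgebraic, hence measurable, and Fubini's theorem completes the proof. □

### B.9 A Rigid Open Set

*Proof of Proposition 3.7.* Let $T$ be a $C^2$ diffeomorphic transport. Proposition 3.1 and equality of likelihood ratios give $\tilde F\circ T=F$. Both $dF$ and $d\tilde F$ vanish only at the origin, so $T(0)=0$. Comparing quadratic terms and composing with $DT(0)^{-1}$, we may assume $DT(0)=I$ and $\tilde F=F$. Then Eq. (7) holds, and $\tilde\rho(Tx)\det DT(x)=\rho(x)$.

For the cross product $n(x)=Ax\times Bx$, the chain rule gives

$$DT(x)\,n(x)/\rho(x)=n(Tx)/\tilde\rho(Tx).\tag{15}$$

The map $T$ permutes the eight rays of $F^{-1}(0)\setminus\{0\}$, and it fixes each because $DT(0)=I$. For $[p]\in Z$, write $T(yp)=b(y)p$. Here $b$ is an increasing $C^2$ diffeomorphism of $\mathbb R$ with $b(0)=0$ and $b'(0)=1$.

By the regularity shown in B.4, $n(p)$ is a nonzero multiple of $p$. Eq. (15) becomes

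$$e^{-\tilde q(p)b^2}\,b^{-2}\,b'=e^{-q(p)y^2}\,y^{-2}.$$

Integrate to infinity along each ray, using $\int_y^\infty e^{-ax^2}x^{-2}dx=1/y-\sqrt{\pi a}+O(y)$. This yields

$$\lim_{y\to0^\pm}\Big(\frac1{b(y)}-\frac1y\Big)=\pm\sqrt\pi\Big(\sqrt{\tilde q(p)}-\sqrt{q(p)}\Big).$$

Both limits equal $-b''(0)/2$, so $\tilde q(p)=q(p)$ at all four points of $Z$.

No three of these points are collinear, since their line would then lie in $Z$. The conics through them are therefore spanned by $A$ and $B$, and $\tilde P_1=P_1+s_0A+t_0B$. Comparing coefficients of $w$ in Eq. (7) gives $(s_0\partial_s+t_0\partial_t)\det(sA+tB)=0$. This cubic has distinct roots, so $s_0=t_0=0$ and $\widetilde{\mathbf P}=\mathbf P$.

The hypotheses are open, and they hold for $A=\operatorname{Diag}(1,-1,0)$, $B=\operatorname{Diag}(1,0,-1)$ and $P_1=2I$. Almost every such head has a smooth cubic, which has two congruence classes of representations by B.8. □
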